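# Empirical Value at Risk under Stochastic Volatility: How the Rate of Convergence Depends on the Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider losses $X_i=\sigma_i\varepsilon_i$, where the noise is i.i.d. standard Gaussian and independent of a stationary volatility. No mixing condition is imposed. Let $\gamma(q)$ be the lower exponent of decay of the truncated mean absolute error of the empirical Value at Risk (VaR) at level $q\in(1/2,1)$. We prove that, outside a set of levels of Hausdorff dimension zero, $\gamma(q)=U(VaR(q)^2)$ for a superharmonic function $U$ with values in $[0,1/2]$. Its domain is a half-plane or the plane, depending on the marginal law of the volatility. Conversely, under a density bound satisfied by the Gaussian, lognormal and inverse gamma laws, every such $U$ occurs for a $\beta$-mixing volatility with the given marginal law. It follows that a root-$n$ rate on an interval of levels forces an explicit polynomial rate at every other level, which is optimal under that density bound. For a Pareto marginal law, a uniform root-$n$ rate on a compact interval of levels extends to the other levels up to a factor $\exp((c+o(1))\log n/\log\log n)$, and we find the optimal $c$.

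**Keywords:** Value at Risk, sample quantile, stochastic volatility, long-range dependence, superharmonic function, harmonic measure

## 1. Introduction

The VaR at level $q$ is the $q$-quantile of a loss, and its simplest estimator is the sample quantile. Kabui and Ben Hariz (2013) derive a central limit theorem (CLT) for this estimator from a moment inequality for the empirical process. Their hypothesis gives the rate $\sqrt n$ at all levels together. Their simulations are run at the level $0.95$ and include two stochastic volatility models, one with Gaussian and one with Pareto volatility. They leave long-range dependence as a direction for further work.

Once weak dependence is given up, the rate may change with the level. This suggests the following question. *If the empirical VaR converges at the rate $\sqrt n$ at moderate levels, what is guaranteed at a higher level? More generally, which functions of the level can occur as rates?*

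For a general stationary sequence nothing is guaranteed. Let $W,V_1,V_2,\dots$ be independent and uniform on $[0,1]$. Put $X_i=V_i$ if $V_i\le q_1$, and $X_i=q_1+(1-q_1)W$ otherwise. The i.i.d. CLT holds at levels below $q_1$, while the estimator is inconsistent above $q_1$. We show that stochastic volatility models are much more rigid.

**Definition 1** (*Model*) Let $(\varepsilon_i)$ be i.i.d. $\mathcal N(0,1)$, and let $(\sigma_i)$ be a strictly stationary sequence independent of $(\varepsilon_i)$, with $\mathbb P(\sigma_1=0)=0$. The losses are $X_i=\sigma_i\varepsilon_i$. We write $\mu$ for the law of $\lambda_i=1/(2\sigma_i^2)$ and put
$$\kappa=\sup\{t\ge0:\mathbb Ee^{t\lambda_1}<\infty\},\qquad D_\kappa=\{z\in\mathbb C:\operatorname{Re}z>-\kappa\},$$
with $D_\infty=\mathbb C$.

The signs of the $\sigma_i$ do not affect the law of $(X_i)$, so we take $\sigma_i>0$. With $\Phi$ the standard normal distribution function, $X_1$ has distribution function $F(x)=\mathbb E\Phi(x/\sigma_1)$. Its density $f$ is continuous and positive on $(0,\infty)$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. By symmetry we consider only levels $q\in(1/2,1)$, and we write
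$$\xi=\xi(q)=VaR(q)=F^{-1}(q)>0,\qquad \xi_n=\xi_n(q)=\inf\{x:F_n(x)\ge q\}.$$

**Definition 2** (*Rate exponent*) The truncated mean absolute error and its exponent are
$$e_n(q)=\mathbb E\min(1,|\xi_n-\xi|),\qquad \gamma(q)=\liminf_{n\to\infty}\frac{-\log e_n(q)}{\log n}.$$
The truncation avoids any moment assumption.

In Section 2 we show that, apart from a very small set of levels, $\gamma$ is the trace of a superharmonic function on $D_\kappa$. In Section 3 we prove the converse, under a lower bound on the density of $\mu$. Section 4 answers the first question above and compares the results with earlier work. Section 5 treats the usual volatility laws. For instance, if $\sigma_1$ is Gaussian and the rate is $\sqrt n$ at all levels in $(1/2,q_1]$, then
$$\gamma(q)\ge\frac1\pi\arcsin\frac{VaR(q_1)^2}{VaR(q)^2}\qquad(q>q_1),\tag{1.1}$$
and one model with this marginal law attains equality at all these levels.

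## 2. The Rate Exponent as a Function of the Level

We use two assumptions.

$H(\sigma)$: $(X_i)$ is as in Definition 1.

$H(\mu)$: $\kappa<\infty$, and there is $\lambda_0>0$ such that for every $r>0$ we have $\mu(d\lambda)\ge c(r)e^{-(\kappa+r)\lambda}d\lambda$ on $[\lambda_0,\infty)$, for some $c(r)>0$.

The letters $c,C$ denote positive constants that may vary from line to line. A set is *polar* if it has logarithmic capacity zero. We need two classical facts (Ransford, 1995, Theorems 3.4.3 and 3.6.9).

**(P1)** Let $v_n$ be subharmonic and locally uniformly bounded above, and let $v=\limsup v_n$. Then the upper semicontinuous regularization $v^*$ is subharmonic, and $v^*=v$ outside a polar set.

**(P2)** Let $v$ be subharmonic and bounded above on a domain $D$. If $D=\mathbb C$, then $v$ is constant. If $\partial D$ is not polar and $\limsup_{z\to\zeta}v(z)\le0$ for all finite $\zeta\in\partial D$ outside a polar set, then $v\le0$.

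**Theorem 1** *Under $H(\sigma)$, we have $0\le\gamma\le1/2$, and there is a superharmonic function $U:D_\kappa\to[0,1/2]$ such that*
$$\gamma(q)\ge U(\xi(q)^2)\quad\text{for every }q\in(1/2,1),$$
*with equality whenever $\xi(q)^2$ lies outside a polar set. If $\kappa=\infty$, then $U$ is constant.*

**Remark 1** Polar sets have Hausdorff dimension zero, and $z\mapsto F(\sqrt z)$ is locally Lipschitz on $(0,\infty)$. So the exceptional levels also form a set of dimension zero.

The proof starts by conditioning on the volatility. Put
$$G_n(x)=\frac1n\sum_{i=1}^n\Phi(x/\sigma_i),\qquad \Delta_n=G_n-F,\qquad d_n(x)=\mathbb E|\Delta_n(x)|,\qquad R_n=\sup_x|F_n(x)-G_n(x)|.$$

**Lemma 1** *Assume $H(\sigma)$. Fix a compact interval $J\subset(0,\infty)$ and $\rho>0$. Let $\xi=\xi(q)$ and $y$ lie in $J$, with $|y-\xi|\ge\rho$, and put $\delta_n=\min(1,|\xi_n-\xi|)$. The following hold with constants depending only on $\mu,J,\rho$.*

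*(a) $\mathbb ER_n\le4n^{-1/2}$ and $|\Delta_n(\xi)|\le C\delta_n+R_n$.*

*(b) $\delta_n\le C(R_n+|\Delta_n(\xi)|+|\Delta_n(y)|)$.*

*(c) There are events $A_n$ with $\mathbb P(A_n)\ge1/2$ and $\mathbb P(A_n,\ \delta_n\le tn^{-1/2})\le Ct$ for all $t>0$. If $(\sigma_i)$ is ergodic, then $\mathbb P(A_n)\to1$.*

*Consequently,*
$$c\big(n^{-1/2}+d_n(\xi)\big)\le e_n(q)\le C\big(n^{-1/2}+d_n(\xi)+d_n(y)\big).\tag{2.1}$$

*Proof of Lemma 1.* Let $J'$ be a compact interval in $(0,\infty)$ containing $J$ in its interior. The conditional densities $\Phi'(x/s)/s$ are bounded uniformly for $x\in J'$ and $s>0$.

(a) Given the volatility, the $X_i$ are independent. Symmetrize and then order the sample. This bounds $n\mathbb ER_n$ by twice the expected maximum modulus of a simple random walk of length $n$, which is at most $4\sqrt n$ by Doob's inequality.

Since $F_n(\xi_n-)\le q\le F_n(\xi_n)$ and $G_n$ is continuous, we have $|G_n(\xi_n)-q|\le R_n$. As $F(\xi)=q$, this gives
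$$|G_n(\xi_n)-G_n(\xi)+\Delta_n(\xi)|\le R_n.\tag{2.2}$$
Finally $|G_n(\xi_n)-G_n(\xi)|\le C\delta_n$, because $0\le G_n\le1$ and $G_n'\le C$ on $J'$.

(b) The supremum of $\Phi'(x/s)/s$ over $x\in J'$ tends to zero as $s\to0$ and as $s\to\infty$. The infimum is positive and continuous in $s$. So for each $\eta>0$ there is $C_\eta$ such that the supremum is at most $\eta$ plus $C_\eta$ times the infimum, for all $s$. Averaging over $s=\sigma_1,\dots,\sigma_n$ gives
$$\sup_{J'}G_n'\le\eta+C_\eta\inf_{J'}G_n'.$$
Let $f_0=\min_{J'}f$. If $|\Delta_n(\xi)|+|\Delta_n(y)|>\rho f_0/2$, then (b) is trivial. Otherwise $|G_n(y)-G_n(\xi)|\ge f_0|y-\xi|/2$, so $\sup_{J'}G_n'\ge f_0/2$. The choice $\eta=f_0/4$ then gives $\inf_{J'}G_n'\ge c$. Since $G_n$ is increasing, $|G_n(\xi_n)-G_n(\xi)|\ge c\delta_n$, and (2.2) gives (b).

(c) Choose a compact $S\subset(0,\infty)$ with $\mathbb P(\sigma_1\in S)\ge3/4$. Let $A_n$ be the event that at least half of $\sigma_1,\dots,\sigma_n$ lie in $S$. The claims about $\mathbb P(A_n)$ follow from Markov's inequality and the ergodic theorem. Given the volatility, $\xi_n$ has density
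$$\sum_{i=1}^n\frac{\Phi'(x/\sigma_i)}{\sigma_i}\,\mathbb P\Big(\sum_{j\le n,\,j\ne i}\mathbb I_{(X_j\le x)}=\lceil nq\rceil-1\ \Big|\ \sigma\Big).$$
A sum of independent Bernoulli variables with variance $V$ has characteristic function bounded by $e^{-2V\sin^2(t/2)}$, so its atoms are at most $CV^{-1/2}$. On $A_n$, for $x\in J'$ and $n\ge4$, the sums above have $V\ge cn$. The density is therefore at most $C\sqrt n$ on $J'$, a bound which is trivial for $n<4$. This proves (c) when $tn^{-1/2}$ is below a fixed small constant. For larger $t$ it suffices to enlarge $C$.

Taking $t=1/(4C)$ in (c) gives $e_n(q)\ge cn^{-1/2}$. Now (2.1) follows by taking expectations in (a) and (b). ∎

*Proof of Theorem 1.* Define the entire function of $z$
$$K(z,\lambda)=\sqrt{\lambda/\pi}\int_0^1e^{-\lambda zt^2}dt.$$
For $x>0$ we have $xK(x^2,\lambda)=\Phi(x\sqrt{2\lambda})-1/2$. If $\operatorname{Re}z\ge u>-\kappa$, then $|K(z,\lambda)|\le K(u,\lambda)$. Moreover $\mathbb EK(u,\lambda_1)<\infty$, because $K(u,\lambda)\le1/(2\sqrt u)$ for $u>0$ and $K(u,\lambda)\le\sqrt\lambda\,e^{|u|\lambda}$ for $u\le0$. Hence
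$$B_n(z)=\frac1n\sum_{i=1}^nK(z,\lambda_i)-\mathbb EK(z,\lambda_1)$$
is holomorphic on $D_\kappa$, and
$$\Delta_n(x)=xB_n(x^2),\qquad \sup_{\operatorname{Re}z\ge u}|B_n(z)|\le M_n(u),\qquad \mathbb EM_n(u)=2\,\mathbb EK(u,\lambda_1),\tag{2.3}$$
where $M_n(u)=n^{-1}\sum_iK(u,\lambda_i)+\mathbb EK(u,\lambda_1)$.

The function $\mathbb E|B_n(z)|$ is continuous. Its logarithm is the supremum of the functions $\log|\mathbb E[ZB_n(z)]|$ over complex random variables with $|Z|\le1$. It follows that
$$v_n(z)=\max\Big(-\frac12,\ \frac{\log\mathbb E|B_n(z)|}{\log n}\Big),\qquad n\ge2,$$
is subharmonic. By (2.3), the $v_n$ are locally uniformly bounded above and $v=\limsup v_n$ takes values in $[-1/2,0]$. By (P1), $U=-v^*$ is superharmonic with values in $[0,1/2]$. We have $U\le-v$, with equality outside a polar set.

By (2.1), for every positive $y\ne\xi$,
$$\min\big(U(\xi^2),U(y^2)\big)\le\gamma(q)\le-v(\xi^2).$$
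Let $y\to\xi$. Lower semicontinuity of $U$ gives $U(\xi^2)\le\gamma(q)\le-v(\xi^2)$. The assertion for $\kappa=\infty$ follows from (P2). ∎

## 3. Limit Theorems with a Prescribed Exponent

We now show that, under $H(\mu)$, Theorem 1 gives the only constraint on $\gamma$, up to its exceptional set. This remains true when the marginal law is fixed and the volatility is required to be $\beta$-mixing.

**Theorem 2** *Let $\mu$ satisfy $H(\mu)$, and let $U:D_\kappa\to[0,1/2]$ be superharmonic. There is a stationary $\beta$-mixing volatility with $\lambda_1\sim\mu$ such that, for every $q\in(1/2,1)$,*
$$\frac{\log e_n(q)}{\log n}\to-U(\xi^2),\qquad \frac{\log|\xi_n-\xi|}{\log n}\to-U(\xi^2)\ \text{ in probability}.\tag{3.1}$$
*Suppose in addition that $U(\xi(q)^2)=1/2$ on a nondegenerate interval $I$ of levels. Then the volatility can be chosen so that also $e_n(q)=O(n^{-1/2})$ uniformly on compact subsets of $I$, and $\sqrt n(\xi_n-\xi)$ has a nondegenerate centred normal limit for each $q\in I$.*

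Call a function $h$ on $(0,\infty)$ *admissible* if
$$h(x)=\int\Phi(x\sqrt{2\lambda})\,\nu(d\lambda)$$
for a real signed measure $\nu$ of total mass zero with $|\nu|\le\mu$. Then $\mu\pm\nu$ are probability laws, under which the loss has distribution function $F\pm h$ on $(0,\infty)$.

The proof rests on three lemmas. The first two produce admissible functions of size about $2^{-jU(x^2)}$. The third applies them over periods of length about $2^j$.

**Lemma 2** *Let $\psi\in C^1(\mathbb R)$ be real and vanish on $(-\infty,\lambda_0]$ for some $\lambda_0>0$. Suppose that $\sqrt\lambda\,\psi(\lambda)\to0$ at infinity and that $2\sqrt\pi\,|(\sqrt\lambda\,\psi)'|\,d\lambda\le\mu$. Then $h(x)=x\int e^{-\lambda x^2}\psi(\lambda)\,d\lambda$ is admissible.*

*Proof of Lemma 2.* Take $\nu=-2\sqrt\pi(\sqrt\lambda\,\psi)'d\lambda$, which has mass zero. Integrate by parts, using $\partial_\lambda\Phi(x\sqrt{2\lambda})=xe^{-\lambda x^2}/(2\sqrt{\pi\lambda})$. ∎

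The next lemma adapts the approximation method of Demailly (1992). It uses the one-dimensional case of the theorem of Ohsawa and Takegoshi (1987).

**(OT)** There is an absolute constant $C$ with the following property. For every bounded subharmonic $w$ on the unit disc, some holomorphic $g$ on the disc satisfies $g(0)=1$ and $\int|g|^2e^{-w}\le Ce^{-w(0)}$, the integral being with respect to area.

**Lemma 3** *Let $\mu$ and $U$ be as in Theorem 2. There are an integer $j_0$, functions $u_j:(0,\infty)\to[0,1/2]$, and admissible functions $h_{j,l}$ $(j\ge j_0,\ 1\le l\le j^7)$ with the following properties.*

*(a) $u_j(x)\to U(x^2)$ for each $x>0$, and $\liminf_j\inf_Ju_j\ge\inf_{x\in J}U(x^2)$ for each compact $J\subset(0,\infty)$.*

*(b) The function $H_j=\max_l|h_{j,l}|$ satisfies $H_j\le2^{-ju_j}$ everywhere. For each $x>0$, we have $H_j(x)\ge c(x)j^{-5}2^{-ju_j(x)}$ for all large $j$.*

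*Proof of Lemma 3.*

**Laplace inversion.** Let $0<r\le1$, and let $P$ be holomorphic with $|P|\le1$ on $\{\operatorname{Re}z>-\kappa-2r\}$. With $\lambda_0$ from $H(\mu)$, put
$$B(z)=\frac{e^{-\lambda_0z}P(z)}{(z+\kappa+3)^3},\qquad \psi(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}z=u}e^{\lambda z}B(z)\,dz .$$
The integral does not depend on $u>-\kappa-2r$, and it defines a $C^1$ function. Letting $u\to\infty$ shows that $\psi=0$ on $(-\infty,\lambda_0]$. Taking $u=-\kappa-r$ shows that $|\psi|+|\psi'|\le Ce^{-(\kappa+r)\lambda}$. By Fourier inversion, $B$ is the Laplace transform of $\psi$ on $(0,\infty)$.

Apply $H(\mu)$ with $r/2$, and Lemma 2 to a multiple of $\operatorname{Re}\psi$. We obtain $M(r)<\infty$, independent of $P$, such that
$$x\mapsto M^{-1}x\operatorname{Re}B(x^2)\quad\text{is admissible for every }M\ge M(r).\tag{3.2}$$
For large $j$, let $1/r_j$ be the largest integer $m\le j$ with $M(1/m)\le j$. Then $r_j\to0$, $r_j\ge1/j$ and $M(r_j)\le j$.

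**Smoothing.** Let $U_r(z)$ be the mean of $U$ over the disc of centre $z+5r$ and radius $r$. This function is superharmonic on $\Omega_r=\{\operatorname{Re}z>-\kappa-4r\}$, takes values in $[0,1/2]$, and is Lipschitz with constant $1/r$.

Fix $z\in D_\kappa$. For small $r$, let $m_r$ be the infimum of $U$ on the disc of centre $z$ and radius $6r$. Lower semicontinuity gives $m_r\to U(z)$. The mean value inequality on that disc gives
$$0\le U_r(z)-m_r\le36\,(U(z)-m_r).$$
Hence $U_r(z)\to U(z)$. Put $u_j(x)=U_{r_j}(x^2)$. The second assertion of (a) follows from lower semicontinuity and compactness.

**Holomorphic approximation.** Write $r=r_j$ and $V=jU_r$, so that $V\ge0$ is Lipschitz with constant $j^2$. Fix $t\in(0,j]$ and put $d=t+\kappa+4r$. The map $T(z)=(z-t)/(z-t+2d)$ sends $\Omega_r$ onto the unit disc, with $T(t)=0$ and $T'(t)=1/(2d)$. Apply (OT) to $w=-(\log4)\,V\circ T^{-1}$, and set $p_t=2^{-V(t)}\,2d\,T'\cdot(g\circ T)$. Then
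$$p_t(t)=2^{-V(t)},\qquad \int_{\Omega_r}|p_t|^2\,4^{V}\le Cd^2\le Cj^2 .$$
On a disc of radius $j^{-2}\le r$, the function $V$ differs from its value at the centre by at most $1$. Apply on such discs first the mean value inequality for $|p_t|^2$, and then Cauchy's estimate. For $\operatorname{Re}z>-\kappa-2r$ we get
$$|p_t(z)|\le C_0j^32^{-V(z)},\qquad |p_t'(z)|\le2C_0j^52^{-V(z)},\tag{3.3}$$
where $C_0$ depends only on $\kappa$.

Let $j\ge8C_0$. If $z>0$ and $|z-t|\le j^{-6}$, then $|p_t(z)-p_t(t)|\le4C_0j^{-1}p_t(t)\le p_t(t)/2$. Therefore
$$\operatorname{Re}p_t(z)\ge\tfrac14\,2^{-V(z)}.\tag{3.4}$$
For $t=lj^{-6}$ with $1\le l\le j^7$, define
$$h_{j,l}(x)=j^{-5}\,\frac{xe^{-\lambda_0x^2}}{(x^2+\kappa+3)^3}\operatorname{Re}p_t(x^2).$$
This function is admissible by (3.2), applied with $P=j^{-4}p_t$ and $M=j$. The upper bound in (b) follows from (3.3). The lower bound follows from (3.4), since every point of $(0,j]$ is within $j^{-6}$ of one of these $t$. ∎

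**Lemma 4** *Let $\mu$ be any law on $(0,\infty)$. Let $h_{j,l}$ $(j\ge j_0\ge1,\ 1\le l\le j^7)$ be admissible, and put $H_j=\max_l|h_{j,l}|$. There is a stationary $\beta$-mixing volatility with $\lambda_1\sim\mu$ for which the following hold.*

*(a) For $n\ge2^{j_0}$ and all $x>0$,*
$$c(\log n)^{-9}H_{\lceil\log_2n\rceil}(x)\le d_n(x)\le n^{-1/2}+\sup_jH_j(x)\min\big(1,(2^{j+1}/n)^{1/2}\big).$$

*(b) For $x>0$, $0<\theta<1$ and $j=\lfloor\theta\log_2n\rfloor$,*
$$\mathbb P\big(|\Delta_n(x)|\ge 2^jH_j(x)/n-n^{-1/2}\log n\big)\to1.$$

*(c) If $H_j(\xi)=O(2^{-j/2})$, then $\sqrt n(\xi_n-\xi)$ has a nondegenerate centred normal limit.*

*Proof of Lemma 4.* We use a Markov chain of the type considered by Doukhan, Massart and Rio (1994). Its states are $y=(j,l,s)$ with $s=\pm1$. Let $\pi(y)=c_0j^{-9}$, normalized to be a probability, and let $\pi^*(y)$ be the probability proportional to $2^{-j}\pi(y)$. From the state $(j,l,s)$ the chain stays where it is with probability $1-2^{-j}$. Otherwise it *restarts* from the law $\pi^*$.

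The law $\pi$ is invariant. The stationary chain $(Y_i)$ is countable, irreducible and aperiodic, hence $\beta$-mixing (Bradley, 2007, Chapter 7). Let $\nu_{j,l}$ be the measure attached to $h_{j,l}$. Given the chain, draw the $\lambda_i$ independently, with law $\mu+s\nu_{j,l}$ when $Y_i=(j,l,s)$. The resulting volatility is stationary and $\beta$-mixing, and $\lambda_1\sim\mu$ by the symmetry in $s$.

Write $h_y=sh_{j,l}$ and $T_n=n^{-1}\sum_{i\le n}h_{Y_i}(x)$. Then
$$T_n=\mathbb E(\Delta_n(x)\mid Y),\qquad \mathbb E(\Delta_n(x)-T_n)^2\le1/n.\tag{3.5}$$

(a) After a restart the sign is symmetric. Hence
$$\mathbb E\,h_{Y_0}(x)h_{Y_m}(x)=\sum_y\pi(y)(1-2^{-j})^mh_y(x)^2,$$
and so $\mathbb ET_n^2\le\sum_y\pi(y)h_y(x)^2\min(1,2^{j+1}/n)$. With (3.5), this gives the upper bound.

For the lower bound take $j=\lceil\log_2n\rceil$, and choose $l$ with $|h_{j,l}(x)|=H_j(x)$. With probability at least $c_0j^{-9}/4$, the chain remains in $(j,l,+1)$ from time $1$ to time $n$. It remains to use $d_n(x)\ge\mathbb E|T_n|$.

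(b) Call the stretch between two successive restarts a *regime*. After the first restart the regimes are i.i.d. Their length $\tau$ has mean $\sum_y\pi^*(y)2^j<\infty$, and their sign is independent of $(j,l,\tau)$. So, for a small $c>0$, the first $\lfloor cn\rfloor$ regimes end before time $n$ with probability tending to one.

Take $j$ as in the statement and $l$ with $|h_{j,l}(x)|=H_j(x)$. Each regime has label $(j,l)$ and length at least $2^j$ with probability at least $cj^{-9}2^{-j}$. Hence the number $N_n$ of such regimes inside $[1,n]$ tends to infinity in probability.

Condition on the whole chain and its restart times, except for the signs of these $N_n$ regimes. Then $nT_n$ is a constant plus a Rademacher sum of $N_n$ terms, each of modulus at least $2^jH_j(x)$. By the Littlewood–Offord inequality of Erdős (1945), the conditional probability that $|nT_n|<2^jH_j(x)$ is at most $N_n^{-1/2}$. Now use (3.5).

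(c) Let $W$ be the sum of $\mathbb I_{(X_i\le\xi)}-q$ over one regime. Given the state $y$ and the length $\tau$, it has mean $\tau h_y(\xi)$ and variance at most $\tau$. Thus $\mathbb EW=0$ and
$$0<\mathbb EW^2\le\mathbb E\tau+2\sum_y\pi^*(y)4^jh_y(\xi)^2\le\mathbb E\tau+C\sum_y\pi(y)2^jH_j(\xi)^2<\infty .$$
By stationarity, the incomplete regimes at the two ends of $[1,n]$ have lengths bounded in probability. Anscombe's theorem therefore gives $\sqrt n(F_n(\xi)-q)\to^d\mathcal N(0,\mathbb EW^2/\mathbb E\tau)$.

We pass to the quantile as in Ghosh (1971). Fix $t\in\mathbb R$. Given the volatility, $\sqrt n\,(F_n(\xi+tn^{-1/2})-F_n(\xi))$ has variance $O(n^{-1/2})$ and mean $tG_n'(\xi)+O(n^{-1/2})$, because $G_n'$ and $G_n''$ are uniformly bounded near $\xi$. By the ergodic theorem, $G_n'(\xi)\to f(\xi)$. Finally,
$$\{\sqrt n(\xi_n-\xi)\le t\}=\{F_n(\xi+tn^{-1/2})\ge q\}.$$
So $\sqrt n(\xi_n-\xi)\to^d\mathcal N\big(0,\ \mathbb EW^2/(f(\xi)^2\,\mathbb E\tau)\big)$. ∎

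*Proof of Theorem 2.* Take the functions of Lemma 3. Suppose an interval $I$ is given. By Lemma 3(a) and a diagonal argument, there are $\alpha_j\ge0$ with $\alpha_j\to0$ such that, for each compact $J\subset\xi(I)$, we have $\inf_Ju_j+\alpha_j\ge1/2$ for all large $j$. If no interval is given, put $\alpha_j=0$. Multiply $h_{j,l}$ by $2^{-j\alpha_j}$, which preserves admissibility. Then $H_j\le1$ and
$$H_j(x)=2^{-j(U(x^2)+o(1))}\ \text{ for each }x>0,\qquad \sup_JH_j=O(2^{-j/2})\ \text{ for each compact }J\subset\xi(I).$$

Use the volatility of Lemma 4. For $0\le u\le1/2$ we have $2^{-ju}\min(1,(2^{j+1}/n)^{1/2})\le(2/n)^u$. So Lemma 4(a) gives
$$d_n(x)=n^{-U(x^2)+o(1)}\quad\text{for every }x>0.$$
Apply (2.1), let $y\to\xi$, and use lower semicontinuity of $U$. This proves the first limit in (3.1).

Put $u=U(\xi^2)$ and let $\eta>0$. By ergodicity $\xi_n\to\xi$, so Markov's inequality gives $|\xi_n-\xi|\le n^{-u+\eta}$ with probability tending to one. If $u=1/2$, the matching lower bound follows from Lemma 1(c). If $u<1/2$, take $\eta<1/2-u$. In Lemma 4(b) we have $2^jH_j(\xi)/n=n^{\theta(1-u)-1+o(1)}$. Choosing $\theta$ near $1$ gives $|\Delta_n(\xi)|\ge n^{-u-\eta}$ with probability tending to one. Lemma 1(a) transfers this bound to $|\xi_n-\xi|$, up to a constant. This proves the second limit in (3.1).

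Finally, Lemma 4(a) gives $\sup_Jd_n=O(n^{-1/2})$ for every nondegenerate compact interval $J\subset\xi(I)$. For $\xi\in J$, apply (2.1) with $y$ the endpoint of $J$ farther from $\xi$. This gives the uniform bound on $e_n$. The CLT is Lemma 4(c). ∎

## 4. Applications

### 4.1 From an Interval of Levels to All Levels

Let $1/2\le q_0<q_1<1$ and $I=[q_0,q_1]\cap(1/2,1)$. Put $a=\xi(q_0)^2$ and $b=\xi(q_1)^2$, with $\xi(1/2)=0$. If $\kappa<\infty$, define
$$k=\frac{a+\kappa}{b+\kappa},\qquad \Psi(s)=\int_0^s\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},$$
$$\omega(z)=\frac1{\Psi(1)}\Psi\Big(\frac{z+\kappa}{a+\kappa}\Big)\quad(0<z<a),\qquad \omega(z)=\frac1{\Psi(1)}\Psi\Big(\frac{b+\kappa}{z+\kappa}\Big)\quad(z>b).\tag{4.1}$$
If $\kappa=\infty$, put $\omega=1$.

**Corollary 1** *Assume $H(\sigma)$.*

*(a) If $e_n(q)=O(n^{-1/2})$ for each $q\in I$, then $\gamma(q)\ge\omega(\xi^2)/2$ for every $q\notin I$.*

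*(b) If $\xi_n-\xi=O_p(n^{-1/2})$ for each $q\in I$, then $\xi_n-\xi=O_p(n^{-\omega(\xi^2)/2+\eta})$ for every $q\notin I$ and every $\eta>0$.*

*(c) Under $H(\mu)$ both exponents are optimal. There is a $\beta$-mixing volatility with $\lambda_1\sim\mu$ for which $e_n(q)=O(n^{-1/2})$ and the CLT hold at every $q\in I$, while (3.1) holds with $U=\omega/2$ at every $q\notin I$.*

*Proof of Corollary 1.* Let $\kappa<\infty$ and $S=[a,b]\cap D_\kappa$. We first identify $\omega$ as the harmonic measure of $S$ in $D_\kappa\setminus S$.

The map $\zeta=(b+\kappa)/(z+\kappa)$ sends $D_\kappa$ onto the right half-plane and $S$ onto $[1,1/k]$. The Schwarz–Christoffel map $\Psi$ sends the first quadrant onto a rectangle of width $\Psi(1)$, or a half-strip if $k=0$. The imaginary axis goes to the left side, $[1,1/k]$ to the right side, and the rest of the positive axis to the horizontal sides. Reflecting across the real axis, we see that $\operatorname{Re}\Psi(\zeta)/\Psi(1)$ defines a continuous function from $D_\kappa$ to $[0,1]$. It is harmonic off $S$ and equal to $1$ on $S$, hence superharmonic. It tends to $0$ at every point of $\partial D_\kappa$ except possibly $-\kappa$. It agrees with (4.1), because $\operatorname{Re}\Psi(\zeta)=\Psi(1/(k\zeta))$ for $\zeta>1/k$. We keep the name $\omega$ for it.

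(a) By Theorem 1, $U=1/2$ on $[a,b]$ outside a polar set. If $\kappa=\infty$, then $U\equiv1/2$. Otherwise apply (P2) to $\omega/2-U$ on $D_\kappa\setminus S$, using lower semicontinuity of $U$ at the points of $S$. This gives $U\ge\omega/2$.

(b) Fix $q\notin I$ and put $z=\xi(q)^2$. Choose a real $\kappa'<\kappa$ and $a'\in(a,b)$ with $a'+\kappa'>0$ and $z+\kappa'>0$. Let $m$ be the restriction to $[a',b]$ of the harmonic measure of $D_{\kappa'}\setminus[a',b]$ seen from $z$. Its mass $\omega'$ is given by (4.1) with $a',\kappa'$ in place of $a,\kappa$.

We can make $\omega'$ arbitrarily close to $\omega(z)$. For $\kappa<\infty$ this is continuity. For $\kappa=\infty$, let $\kappa'\to\infty$. Then $\Psi(1)\to\infty$, while $\Psi(1)-\Psi(s)\le2\sqrt{(1-s)/(1-k)}$ stays bounded at the arguments $s$ in (4.1).

Put $M=\max(1,M_n(-\kappa'))$, which is $O_p(1)$ by (2.3). The function $\log(|B_n|/M)$ is subharmonic and nonpositive on $D_{\kappa'}$, so
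$$\log\frac{|B_n(z)|}M\le\int\log\frac{|B_n(t)|}M\,m(dt).$$
Let $0<\eta<1/2$. By Lemma 1(a), $\mathbb P(|B_n(t)|>n^{-1/2+\eta})\to0$ for each $t\in[a',b]$. By Fubini's theorem and dominated convergence, the $m$-measure of the set of $t$ with $|B_n(t)|>n^{-1/2+\eta}$ tends to zero in probability. Thus
$$\log|B_n(z)|\le O_p(1)-(1/2-\eta)(\omega'-o_p(1))\log n .$$
Conclude by Lemma 1(b) with $y\in\xi(I)$, for which $\Delta_n(y)=O_p(n^{-1/2})$.

(c) Apply Theorem 2 to $U=\omega/2$. ∎

### 4.2 A Test for Smooth Exponents

When $\kappa=0$, smooth exponents can be recognized without leaving the real line.

**Corollary 2** *Let $\mu$ satisfy $H(\mu)$ with $\kappa=0$, and let $\Gamma:\mathbb R\to[0,1/2]$ be of class $C^2$. There is a stationary volatility with $\lambda_1\sim\mu$ and $\gamma(q)=\Gamma(2\log VaR(q))$ for all $q\in(1/2,1)$ if and only if*
$$\int_0^\infty\frac{\Gamma(t+s)+\Gamma(t-s)-2\Gamma(t)}{\sinh^2s}\,ds\le2\Gamma(t)\quad\text{for all }t\in\mathbb R.\tag{4.2}$$

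*Proof of Corollary 2.* Use the coordinate $t+iy=\log z$, in which $D_0$ is the strip $|y|<\pi/2$. Put $V=\Gamma$ on the real axis, and elsewhere
$$V(t+iy)=\int_{\mathbb R}\frac{\sin(2|y|)}{2\pi(\sinh^2s+\sin^2y)}\,\Gamma(t-s)\,ds.$$
This is the Poisson integral in each half of the strip, with value $0$ on the outer edge. The kernel has mass $1-2|y|/\pi$. By dominated convergence, as $y\to0$,
$$V(t+iy)=\Gamma(t)+|y|L(t)+o(|y|)$$
locally uniformly in $t$. Here $\pi L(t)$ is the left side of (4.2) minus the right side, and $L$ is continuous. So the mean of $V$ on the circle of centre $t$ and radius $\rho$ is $\Gamma(t)+2\rho L(t)/\pi+o(\rho)$.

If $L\le0$, then for each $\eta>0$ the function $V-\eta|y|$ satisfies the local mean value inequality everywhere, and is superharmonic. Hence $V$ is superharmonic, and Theorem 2 applies.

Conversely, let $U$ be given by Theorem 1. It equals $\Gamma$ on the axis outside a polar set, so $U\ge V$ on both halves of the strip by (P2). At a nonexceptional $t$, the circle means of $V$ are therefore at most $U(t)=\Gamma(t)$. So $L\le0$ on a dense set, and hence everywhere. ∎

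### 4.3 Volatility Bounded Away from Zero

Here $\kappa=\infty$, and Corollary 1 shows that no power of $n$ is lost. The exact rate $\sqrt n$ can nevertheless be lost, and we now measure by how much. Keep the notation of Section 4.1, with $q_0>1/2$, and put
$$g(z)=\operatorname{arcosh}\frac{|2z-a-b|}{b-a}\qquad(z\notin[a,b]).$$

**Theorem 3** *Let $\mu$ have bounded support.*

*(a) If $H(\sigma)$ holds and $\sup_{q\in I}e_n(q)=O(n^{-1/2})$, then for every $q\notin I$*
$$e_n(q)\le n^{-1/2}\exp\Big(\big(\tfrac12g(\xi^2)+o(1)\big)\frac{\log n}{\log\log n}\Big).\tag{4.3}$$

*(b) Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval. Then there is a $\beta$-mixing volatility with $\lambda_1\sim\mu$ that satisfies the hypothesis of (a) and the CLT at every $q\in I$, and gives equality in (4.3) at every $q\notin I$.*

*Proof of Theorem 3.* Let $Q_m$ be the Chebyshev polynomial of degree $m$ for $[a,b]$, normalized by $\max_{[a,b]}|Q_m|=1$. For real $z\notin[a,b]$ we have $|Q_m(z)|=\cosh(mg(z))$. Chebyshev's inequality states that $|P(z)|\le|Q_m(z)|\max_{[a,b]}|P|$ for every real polynomial $P$ of degree at most $m$.

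(a) If $\lambda_1\le\Lambda$, then $|B_n(z)|\le Ce^{\Lambda|z|}$ on $\mathbb C$. So the $i$-th Taylor coefficient of $B_n$ at $0$ is at most $C(e\Lambda/i)^i$ in modulus.

Fix $z=\xi(q)^2$ and $\eta>0$, and take $m=\lceil(1/2+\eta)\log n/\log\log n\rceil$. With $R=\max(b,z)$, the Taylor polynomial $P_n$ of degree $m$ satisfies
$$|B_n-P_n|\le C(e\Lambda R/m)^m\le n^{-1/2}\quad\text{on }[0,R]$$
for large $n$. By (2.1), it follows that $\max_{[a,b]}\mathbb E|P_n|\le Cn^{-1/2}$. Apply Chebyshev's inequality to the polynomial $t\mapsto\mathbb E[P_n(t)\operatorname{sgn}P_n(z)]$. This gives $\mathbb E|B_n(z)|\le Cn^{-1/2}e^{mg(z)}$. Now use (2.1) with $y\in\xi(I)$, and let $\eta\to0$.

(b) Let $\mu\ge c\,d\lambda$ on $[\lambda_0,\lambda_0+\delta]$, with $\lambda_0>0$. Let $\chi_m$ be the density of $\lambda_0$ plus the sum of $m+3$ independent variables uniform on $[0,\delta/(m+3)]$. Then $\chi_m\in C^{m+1}$. Differentiating one convolution factor at a time gives
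$$\|\chi_m^{(i)}\|_\infty\le\big(2(m+3)/\delta\big)^{i+1}\qquad(i\le m+1).$$
Its Laplace transform satisfies $e^{-(\lambda_0+\delta)z}\le\widehat\chi_m(z)\le1$ for $z>0$.

Put $\psi_m=Q_m(d/d\lambda)\chi_m$. This is a $C^1$ function supported in $[\lambda_0,\lambda_0+\delta]$, with Laplace transform $Q_m\widehat\chi_m$. The moduli of the coefficients of $Q_m$ have sum at most $C^m$. So, for some $C_1$ and all $m\ge1$,
$$2\sqrt\pi\,|(\sqrt\lambda\,\psi_m)'|\,d\lambda\le(C_1m)^{m+2}\mu .$$
For large $j$, let $m_j$ be the largest $m$ with $(C_1m)^{m+2}\le2^{j/2}$. Then $m_j\sim j\log2/(2\log j)$. By Lemma 2,
$$h_j(x)=2^{-j/2}\,x\,Q_{m_j}(x^2)\,\widehat\chi_{m_j}(x^2)$$
is admissible. Apply Lemma 4 with $h_{j,l}=h_j$ for all $l$.

On $\xi(I)$ we have $|h_j|\le\sqrt b\,2^{-j/2}$. As in the proof of Theorem 2, this gives the uniform bound and the CLT. For $x\notin\xi(I)$ we have $|h_j(x)|\ge c(x)2^{-j/2}e^{m_jg(x^2)}$. Take $j=\lceil\log_2n\rceil$, so that $m_j\sim\log n/(2\log\log n)$. The lower bounds in Lemma 4(a) and (2.1) then give the reverse of (4.3). ∎

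### 4.4 Comparison with Earlier Work

- Under the moment inequality of Kabui and Ben Hariz (2013), the exponent is $\gamma\equiv1/2$. Theorem 1 and Corollary 1(a, b) need no condition on the dependence of the volatility.

- Sample quantiles under long memory are usually studied for a specified dependence structure. Wu (2005) treats linear processes, and Coeurjolly (2008) treats functionals of Gaussian sequences. Ho (2015) considers a volatility that is the exponential of a long-memory linear process, and obtains a rate slower than $\sqrt n$ that is set by the memory parameter. We know of no earlier result that relates the rates at different levels for an arbitrary stationary volatility, or that describes which rates can occur together.

- Splitting $F_n-F$ into $F_n-G_n$ and $G_n-F$ is standard. Kulik and Soulier (2011) use this splitting for heavy-tailed noise and a volatility driven by a Gaussian process. They find two regimes, according to the speed at which the threshold grows with $n$. Our levels are fixed.

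- Harmonic measure is the classical tool for the stability of analytic continuation; see Trefethen (2020). Brown and Grabovsky (2024) show that a completely monotone function known on $[0,1]$ with relative error $\epsilon$ is determined at $x>1$ with worst-case error of order $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. The same function appears in (1.1). Polynomial truncation, as in Theorem 3(a), is used for extrapolation by Demanet and Townsend (2019) and by Batenkov, Demanet and Mhaskar (2019). These results are about a single function. What we add is the superharmonicity of the whole statistical exponent, and the realization of any such exponent by one mixing process with a prescribed marginal law.

## 5. Examples

### 5.1 Case 1: Gaussian or Lognormal Volatility

If $\sigma_1$ is standard Gaussian, then $\lambda_1$ has density proportional to $\lambda^{-3/2}e^{-1/(4\lambda)}$. So $\kappa=0$ and $H(\mu)$ holds. The same is true when $\sigma_1$ is lognormal, or when $\sigma_1^2$ has a gamma law. Taking $q_0=1/2$ in (4.1) gives $k=0$ and $\Psi=\arcsin$, which proves (1.1) and its optimality.

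In the Gaussian case, $VaR(0.95)\approx1.59$ and $VaR(0.99)\approx2.98$. A root-$n$ rate at all levels in $(1/2,0.95]$ therefore guarantees an exponent of about $0.09$ at the level $0.99$, and no larger one.

### 5.2 Case 2: Student Losses

Let $\sigma_1^2$ have the inverse gamma law of $\nu/\chi^2_\nu$, so that $X_1$ is Student with $\nu$ degrees of freedom. Then $\lambda_1$ has density proportional to $\lambda^{\nu/2-1}e^{-\nu\lambda}$. So $\kappa=\nu$ and $H(\mu)$ holds. The optimal exponent is $\omega/2$, with $\omega$ given by (4.1) for $\kappa=\nu$.

### 5.3 Case 3: Pareto Volatility

Here $\mu$ has bounded support and a continuous positive density inside it. By Theorem 1, $\gamma$ is constant outside a set of levels of dimension zero. Both parts of Theorem 3 apply.

The two volatility laws simulated by Kabui and Ben Hariz thus behave in opposite ways. The difference comes from the small values of the volatility, and its upper tail plays no part.

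## 6. Conclusion

With Gaussian noise and an independent stationary volatility, the rate of the empirical VaR at one level is constrained by its rates at the other levels. Up to a polar set, the exponent is superharmonic in the variable $VaR(q)^2$, and under $H(\mu)$ there is no other constraint. A root-$n$ rate on an interval of levels always gives a polynomial rate elsewhere. In the Gaussian and lognormal cases that rate can be very slow, even for a $\beta$-mixing volatility.

The extremal volatilities are regime-switching processes built for the purpose, and we make no claim that they describe market data. We have not decided whether the exceptional set in Theorem 1 can be nonempty. Non-Gaussian noise and leverage effects also remain to be studied.
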